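# FS-KANs and Parameter-Sharing Networks: A Short Proof of Equal Expressivity via a Common Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Function Sharing Kolmogorov–Arnold Networks (FS-KANs) respect a permutation symmetry by tying their univariate edge functions along group orbits. Elbaz et al. (2026) proved that these networks are exactly as expressive as ReLU networks with parameter sharing. Their proof passes through a classification of equivariant Kolmogorov–Arnold layers, a simulation theorem for MLPs, the universal approximation theorem, and a lemma on layer-wise approximation. This paper gives a proof that uses none of these results. One direction is a single formula for the edge functions. For the other, we interpolate all edge functions on one grid and observe that the result is already a parameter-sharing ReLU network. The proof covers every permutation group and replaces the depth bound $2l$ by $l+1$ in both directions. It also preserves the order of the hidden tensors, which the original construction doubles.

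## 1 Introduction

A linear layer is made equivariant to a group of permutations by tying its weights along the orbits of the group (Wood & Shawe-Taylor, 1996; Ravanbakhsh et al., 2017). Kolmogorov–Arnold Networks (KANs; Liu et al., 2024) carry a univariate function on each edge in place of a weight, and these functions can be tied in the same pattern. Elbaz et al. (2026) introduced the resulting FS-KANs. Their main theorem compares the two families and has two parts.

- **Their Proposition 6.** On a bounded domain, a parameter-sharing ReLU MLP with $l$ linear layers equals a spline FS-KAN with at most $2l$ layers.
- **Their Proposition 7.** On a compact domain, an $l$-layer FS-KAN with continuous edge functions is a uniform limit of parameter-sharing MLPs with at most $2l$ ReLU layers.

The original proof starts from constructions that ignore the symmetry, and most of its work goes into recovering that symmetry. For the first part, a general simulation theorem supplies edge functions that need not be tied, and an analysis of orbits then adjusts their additive constants. For the second, every pair of input and output positions receives its own approximating network. These networks are assembled into a hidden layer indexed by pairs.

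**Our approach.** We convert edges by rules that use their values and never their indices. Such a rule sends equal edges to equal edges, so sharing is inherited automatically. To turn an MLP into a KAN, we divide each bias equally among the incoming edges. To turn a KAN into an MLP, we replace every edge function by its broken-line interpolant on a common grid. The grid points become feature channels, and the changes of slope become weights.

**Contributions.** **(i)** We prove both parts of the theorem from the definitions. The only analytic tools are continuity and compactness. **(ii)** We obtain a stronger statement: depth grows by at most one, and only feature channels are added. In particular, the equivalence holds at each fixed tensor order. **(iii)** Although the theorem no longer depends on the classification of equivariant layers, we also reduce that classification to one formula.

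## 2 Related Work

**Equivariant networks and equivariant KANs.** Parameter sharing underlies DeepSets (Zaheer et al., 2017) and Invariant Graph Networks (Maron et al., 2019a). Hu et al. (2025) build equivariant KAN layers from gated basis functions followed by equivariant linear maps. FS-KANs and the equivalence theorem are due to Elbaz et al. (2026), whose proof is the only earlier one we know. It invokes Theorem 3.2 of Wang et al. (2025), universal approximation (Hornik et al., 1989), and Lemma 6 of Lim et al. (2022).

**Conversions between KANs and MLPs.** Our constructions adapt ideas from the setting without symmetry. Wang et al. (2025) convert between spline KANs and MLPs activated by powers of ReLU. Schoots et al. (2025) treat piecewise linear KANs. From the latter we take the grouping of each activation with the affine map that follows it, and the merging of consecutive affine maps, which together give the depth counts. They place each bias on the first incoming edge, which breaks sharing, and they allocate hidden neurons to every edge.

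Actor et al. (2025) and Southworth et al. (2026) show that a spline KAN layer with common knots is a multichannel MLP layer whose biases are the knots. Equation (4) below is the degree-one case of their identity. These conversion results concern spline edges and involve no group. Our limiting argument uses the classical notion of continuous convergence (Carathéodory, 1929). What we add is the observation that these devices, with an equal splitting of biases, preserve sharing and suffice for the entire equivariant theorem.

## 3 Function Sharing and Parameter-Sharing Networks

This section sets up one notation for invariant layers, equivariant layers, channels and tensors. We write $[n]=\{1,\dots,n\}$ and $\rho(t)=\max(t,0)$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the maximum norm.

### 3.1 Preliminaries

**Index sets and sharing.** Fix a permutation group $G$. An *index set* is a finite nonempty set $P$ on which $G$ acts. The action on $\mathbb R^P$ is given by $(\sigma\cdot x)_{\sigma p}=x_p$. A map $F:\mathbb R^P\to\mathbb R^Q$ is *equivariant* if $F(\sigma\cdot x)_{\sigma q}=F(x)_q$ for all $\sigma,x,q$. Arrays $(a_{q,p})$ and $(b_q)$, of numbers or of functions, are *shared* if

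$$a_{\sigma q,\sigma p}=a_{q,p},\qquad b_{\sigma q}=b_q\qquad\text{for all }\sigma\in G,\ p\in P,\ q\in Q.$$

**Parameter-sharing MLPs.** A *parameter-sharing layer* is an affine map $L(x)=Wx+b$ with $W$ and $b$ shared. Any affine map satisfies

$$L(\sigma\cdot x)_{\sigma q}=\sum_{p}W_{\sigma q,\sigma p}\,x_p+b_{\sigma q}.$$

Comparing coefficients shows that the parameter-sharing layers are exactly the equivariant affine maps, so they are closed under composition. A *parameter-sharing MLP* with $l$ affine layers is a map

$$f=L_l\circ\rho\circ L_{l-1}\circ\cdots\circ\rho\circ L_1$$

built from such layers. We also allow a final $\rho$.

### 3.2 Function sharing layers

A *Kolmogorov–Arnold (KA) layer* $\Phi:\mathbb R^P\to\mathbb R^Q$ is given by *edge functions* $\phi_{q,p}:\mathbb R\to\mathbb R$ through

$$\Phi(x)_q=\sum_{p\in P}\phi_{q,p}(x_p).$$

It is an *FS-KA layer* if the array $(\phi_{q,p})$ is shared. An *FS-KAN* is a composition of FS-KA layers.

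The next statement contains Propositions 1–5 and 8 of Elbaz et al. (2026). We include it for completeness and do not use it in Section 4.

**Proposition 1.** *Every FS-KA layer is equivariant. Conversely, every equivariant KA layer computes the same map as some FS-KA layer.* (Proof in Appx. A.2.)

### 3.3 Examples

For $G\le S_n$, tensors of order $k$ with $d$ channels correspond to $P=[n]^k\times[d]$, where $G$ acts diagonally on $[n]^k$ and trivially on $[d]$. An output of order $0$ gives an invariant layer. Layers between tensors of order $0$ are unconstrained, which covers an ordinary MLP or KAN placed after pooling. Direct products of groups act on $[n]\times[m]\times[d]$, and mixed tensor orders correspond to disjoint unions.

*Adding channels* means replacing $P$ by $P\times T$, where $T$ is a finite nonempty set on which $G$ acts trivially. This does not change the tensor order.

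## 4 The Expressive Power of FS-KANs

We now state the two parts of the theorem. Since $l+1\le 2l$, they imply Propositions 6 and 7 of Elbaz et al. (2026), respectively. We start with exact representation.

**Proposition 2.** *Let $f$ be a parameter-sharing MLP with $l$ affine layers. Then $f$ is computed on the whole input space by an FS-KAN with $l$ layers, or $l+1$ layers if $f$ ends with a ReLU. The FS-KAN uses the index sets of $f$, and its edge functions are linear splines with no knot other than $0$.*

**Proof idea.** A ReLU followed by an affine map is one KA layer, with edge functions $W_{q,p}\,\rho(t)+b_q/|P|$. These are shared whenever $W$ and $b$ are. See Appx. A.3 for the proof.

The converse is an approximation statement, because a ReLU network is piecewise affine.

**Proposition 3.** *Let $\Phi=\Phi_l\circ\cdots\circ\Phi_1$ be an FS-KAN with continuous edge functions, where $\Phi_i:\mathbb R^{P_{i-1}}\to\mathbb R^{P_i}$. For every compact $\Omega\subset\mathbb R^{P_0}$ and every $\epsilon>0$, there is a parameter-sharing MLP $f$ with $l$ ReLU layers and $l+1$ affine layers such that*

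$$\sup_{x\in\Omega}\|f(x)-\Phi(x)\|<\epsilon .$$

*The hidden index sets of $f$ are obtained from $P_0,\dots,P_{l-1}$ by adding channels.*

**Proof idea.** After interpolation on a common grid, every edge leaving $p$ is a linear combination of the same features $\rho(x_p-s)$, one for each grid point $s$. Equal edge functions receive equal coefficients, so the interpolated network shares its parameters. It converges to $\Phi$ as the grid grows wider and finer. See Appx. A.4 for the proof.

**Implications for networks of fixed tensor order.** Both conversions stay inside any class of architectures that permits extra channels.

**Corollary 4.1.** *Fix a family of index sets that is closed under adding channels, and consider networks all of whose index sets lie in this family. The following three classes have the same uniform closure on every compact set, and they separate the same pairs of inputs:*

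1. *FS-KANs with continuous edge functions;*
2. *FS-KANs with linear spline edge functions;*
3. *parameter-sharing MLPs.*

*In particular, this holds for networks on tensors of order at most $k$, for every $k$.* (Proof in Appx. A.5.)

Universality theorems for parameter-sharing ReLU networks therefore pass to FS-KANs, as Elbaz et al. observe. Upper bounds on expressivity pass as well, and these require the tensor order to be preserved. The original proof of their Proposition 7 uses a hidden layer indexed by pairs of positions, which has order $2k$ when the KA layer acts on tensors of order $k$. Corollary 4.1 keeps the order at $k$. For $G=S_n$, this gives the equivalence with $k$-Invariant Graph Networks asserted in part 3 of their corollary, to which the known Weisfeiler–Leman comparisons apply (Maron et al., 2019b; Geerts, 2020).

## 5 Conclusion

The equal expressivity of FS-KANs and parameter-sharing MLPs follows from splitting biases equally and interpolating on a common grid. Neither step requires any knowledge of the orbits of the group. Like the original theorem, the result is qualitative with respect to width. The number of added channels depends on the network, the domain and the accuracy, and we make no claim that it is economical.

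## Appendix A: Proofs

The proof of the main theorem consists of A.1, A.3 and A.4. No cited result is used in this appendix.

### A.1 A supporting lemma

For an integer $N\ge1$, let $T_N$ be the set of integer multiples of $1/N$ in $[-N,N]$. Given a continuous $\phi:\mathbb R\to\mathbb R$, let $\phi^N$ be the continuous function that vanishes outside $(-N,N)$, agrees with $\phi$ on $T_N\cap(-N,N)$, and is affine between consecutive points of $T_N$. For $s\in T_N$, let $w^N_s(\phi)$ be the right slope of $\phi^N$ at $s$ minus its left slope.

**Lemma A.1.** *For every $t\in\mathbb R$,*

$$\phi^N(t)=\sum_{s\in T_N}w^N_s(\phi)\,\rho(t-s).\tag{1}$$

*Moreover, as $N\to\infty$ through any infinite set of positive integers,*

$$t_N\to t\quad\Longrightarrow\quad\phi^N(t_N)\to\phi(t).\tag{2}$$

*Proof.* Both sides of (1) are continuous and piecewise affine, vanish for $t\le -N$, and change slope by the same amounts at the same points. Hence they are equal.

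For (2), when $N$ is large, $t_N$ lies between consecutive grid points $u_N,v_N\in(-N,N)$. Then $\phi^N(t_N)$ lies between $\phi(u_N)$ and $\phi(v_N)$. Both of these tend to $\phi(t)$, because $u_N$ and $v_N$ are within $1/N$ of $t_N$. ∎

### A.2 Proof of Proposition 1

*Proof.* If the edge functions are shared, then

$$\Phi(\sigma\cdot x)_{\sigma q}=\sum_p\phi_{\sigma q,\sigma p}(x_p)=\Phi(x)_q .$$

Conversely, let $\Phi$ be an equivariant KA layer. We use the standard recovery of an additive function from its values on the coordinate axes. With $e_p$ the $p$-th unit vector, put

$$\hat\phi_{q,p}(t)=\Phi(te_p)_q-\Phi(0)_q+\frac{\Phi(0)_q}{|P|}.$$

This array is shared, because $\Phi$ is equivariant, $\sigma\cdot e_p=e_{\sigma p}$ and $\sigma\cdot0=0$. Since $\Phi(te_p)_q-\Phi(0)_q=\phi_{q,p}(t)-\phi_{q,p}(0)$, summing over $p$ gives

$$\sum_p\hat\phi_{q,p}(x_p)=\Phi(x)_q-\Phi(0)_q+\Phi(0)_q=\Phi(x)_q. \qquad ∎$$

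### A.3 Proof of Proposition 2

*Proof.* Write $f=(L_l\circ\rho)\circ\cdots\circ(L_2\circ\rho)\circ L_1$, with an extra factor $\mathrm{id}\circ\rho$ on the left if $f$ ends with a ReLU. Each factor has the form $L\circ a$, where $L(x)=Wx+b$ is a parameter-sharing layer from some $\mathbb R^P$ to some $\mathbb R^Q$, and $a$ is $\rho$ or the identity. This factor is the KA layer with edge functions

$$\phi_{q,p}(t)=W_{q,p}\,a(t)+\frac{b_q}{|P|}.\tag{3}$$

These are linear splines with no knot other than $0$. They are shared because $W$ and $b$ are. ∎

**Remark.** On a bounded input domain, all arguments of the edge functions lie in some interval $[-R,R]$. There, (3) is a combination of the three hat functions on the grid $\{-R,0,R\}$. Thus the proposition also holds when splines are required to be B-spline expansions on a bounded grid. For the activation $\rho^r$, the same proof gives splines of degree $r$.

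### A.4 Proof of Proposition 3

*Proof.* Let $\Phi_i^N$ be the layer $\Phi_i$ with every edge function $\phi$ replaced by $\phi^N$, and put $f_N=\Phi^N_l\circ\cdots\circ\Phi^N_1$.

*The map $f_N$ is a parameter-sharing MLP.* Let $\phi_{q,p}$ be the edge functions of $\Phi_i$. By (1),

$$\Phi_i^N(x)_q=\sum_{(p,s)\in P_{i-1}\times T_N}w^N_s(\phi_{q,p})\,\rho(x_p-s).\tag{4}$$

Thus $\Phi_i^N=B_i\circ\rho\circ A_i$, where $A_i(x)_{(p,s)}=x_p-s$ and $B_i$ is the matrix with entry $w^N_s(\phi_{q,p})$ in row $q$ and column $(p,s)$.

Let $G$ act trivially on $T_N$. Then $A_i$ is equivariant, since $A_i(\sigma\cdot x)_{(\sigma p,s)}=x_p-s$. The matrix $B_i$ is shared, since $\phi_{\sigma q,\sigma p}=\phi_{q,p}$. Both are therefore parameter-sharing layers, and

$$f_N=B_l\circ\rho\circ(A_l\circ B_{l-1})\circ\rho\circ\cdots\circ(A_2\circ B_1)\circ\rho\circ A_1$$

is a parameter-sharing MLP. It has $l$ ReLU layers, $l+1$ affine layers, and hidden index sets $P_0\times T_N,\dots,P_{l-1}\times T_N$.

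*Some $f_N$ has error less than $\epsilon$ on $\Omega$.* Otherwise, for every $N$ there is $x^N\in\Omega$ with

$$\|f_N(x^N)-\Phi(x^N)\|>\epsilon/2.\tag{5}$$

By compactness, pass to a subsequence along which $x^N\to x$. Applying (2) to each edge of the first layer and summing gives $\Phi_1^N(x^N)\to\Phi_1(x)$. The inputs to the second layer therefore converge, and the same argument applies to that layer. After $l$ steps we obtain $f_N(x^N)\to\Phi(x)$. Since $\Phi$ is continuous, also $\Phi(x^N)\to\Phi(x)$. This contradicts (5). ∎

### A.5 Proof of Corollary 4.1

*Proof.* By Proposition 2, class 3 is contained in class 2, which is contained in class 1. By Proposition 3, class 3 is dense in class 1 on every compact set. Hence the three closures agree.

Suppose that a network $\Phi$ in class 1 has $\Phi(x)\ne\Phi(x')$. Apply Proposition 3 with $\Omega=\{x,x'\}$ and $\epsilon=\tfrac12\|\Phi(x)-\Phi(x')\|$. The resulting network in class 3 also separates $x$ and $x'$. ∎
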